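# Canonical Duality and Periodic Buckling of a Long Heavy Gao Beam on a Flat Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the global minimizers of a compressed, clamped Gao beam lying on a flat rigid floor under uniform weight. Beyond the Euler load, the usual canonical dual of this non-monotone variational inequality always has a gap. We construct a different dual, exact for each half-arch of given height, and use it to prove a convexity property in the fourth root of the height. For every weight below the buckling threshold, there is exactly one arch of least energy per unit length. If the scaled length exceeds an absolute constant, all arches of a minimizer are congruent, whatever the weight. Below the threshold, minimizers are exactly periodic once the length exceeds a bound depending on the weight. Congruence is left open on a bounded set of parameters.

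## 1 Problems and Motivation

For given $\gamma,L>0$, we look for $w\in\mathscr K=\{w\in H_0^2(0,L): w\ge0\}$ such that

$$(VI):\quad \int_0^L\big[w''(z-w)''+(w'^3-w')(z-w)'+\gamma(z-w)\big]dx\ge0\qquad\forall z\in\mathscr K .$$

This is the obstacle problem for the Gao beam [4], whose potential energy is

$$\int\Big[\tfrac12a\,w''^2+\tfrac12\big(\tfrac12w'^2-\lambda\big)^2-fw\Big]dx,$$

with a flat obstacle and a uniform weight $f=-g$. We have measured $x$ in units of $\sqrt{a/\lambda}$ and $w$ in units of $\sqrt{2a}$, so that $\gamma=g\sqrt a/(\sqrt2\lambda^2)$. The compression $\lambda$ exceeds the Euler load exactly when $L>2\pi$.

Liu, Gao and Wang [7] use the beam on an obstacle to motivate their canonical duality theory. Their Theorem 3 certifies a global minimizer when an associated operator $\mathbf G$ is positive semi-definite. It is natural to ask whether this certificate applies to a beam resting on a floor and, if it does not, what the global minimizers are.

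Call the restriction of $w$ to a component of $\{w>0\}$ an *arch*. We prove the following.

1. For $L>2\pi$, the certificate fails at every solution (Theorem 1).
2. There is a threshold $\gamma_c$ above which $w=0$ is the only minimizer, for every $L$. For each $\gamma<\gamma_c$ there is a unique optimal arch, of width $2\ell_*$. If $L$ is a multiple of $2\ell_*$, its periodic repetition is the only minimizer (Theorem 5).
3. There is an absolute constant $L_0$ such that, for $L\ge L_0$ and every $\gamma$, all arches of a minimizer are congruent. This holds for all $L$ if $\gamma$ is small or close to $\gamma_c$ (Theorem 6).
4. For $\gamma<\gamma_c$ and $L\ge L_1(\gamma)$, every minimizer has period $L/k$, where $k$ is an integer with $|k-L/(2\ell_*)|<1$ (Theorem 7).

Contact problems for the Gao beam have been treated by control and finite element methods [8], and its post-buckling by a canonical dual finite element method [2]. Rucks in heavy sheets have been studied through experiments and mechanical models [11, 13]. We know of no earlier theorem describing the minimizers of our problem beyond the Euler load.

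The closest mathematical result is Müller's theorem [9], in which a quadratic foundation takes the place of the weight and the obstacle; see also [12]. It gives exact periodicity when transition layers are thin compared with the period, which corresponds here to $\gamma\to0$. For related functionals, periodic ground states were obtained without a small parameter in [5, 6], but these existence arguments do not give a unique period. Uniqueness for a scale-invariant fourth-order problem was proved in [1]. Our results cover the whole range $0<\gamma<\gamma_c$ and include lengths incommensurate with the optimal period.

Two ingredients are borrowed. The action of a monotone lap, and the substitution $v=(w')^{3/2}$ that makes it convex at fixed height, come from the theory of twist systems of van den Berg and Vandervorst [10]. The second variation argument in Lemma 4 follows Carr, Gurtin and Slemrod [3]. The new step is to control the dependence on the height by duality.

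Section 2 constructs the dual problem, and Section 3 proves the convexity property. Existence, uniqueness and periodicity are established in Section 4. Examples and conclusions follow.

## 2 Optimization Problem and Two Canonical Duals

Problem $(VI)$ is the first-order condition for

$$(OP):\quad\min_{w\in\mathscr K}\Big\{E(w)=\int_0^L\big[\tfrac12w''^2+\tfrac14w'^4-\tfrac12w'^2+\gamma w\big]dx\Big\}.$$

Minimizers exist by the direct method. Throughout, a minimizer of $(OP)$ means a global one.

The procedure of [7], with a stress $\sigma\in L^2$ and a reaction measure $\mu\ge0$, gives

$$\Xi(w,\sigma,\mu)=\int_0^L\big[\tfrac12w''^2+\tfrac12\sigma(w'^2-1)-\tfrac14\sigma^2-\tfrac14+\gamma w\big]dx-\int w\,d\mu$$

and $\mathbf G(\sigma)w=w''''-(\sigma w')'$. Where $\mathbf G(\sigma)$ is positive semi-definite, the dual function is $\inf_{w\in H_0^2}\Xi$. The stress of a solution $w$ is $w'^2-1$.

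**Theorem 1.** *Let $L>2\pi$. Then $\mathbf G(w'^2-1)$ is not positive semi-definite at any solution $w$ of $(VI)$, and $\sup_{\sigma,\mu}\inf_w\Xi<\min_{\mathscr K}E$.*

**Proof.** Taking $z=0$ and $z=2w$ gives $\langle\mathbf Gw,w\rangle=-\gamma\int w$, which is negative if $w\ne0$. If $w=0$, then $1-\cos(2\pi x/L)$ is a negative direction.

Let $E_0$ denote $E$ with $\gamma=0$. The same direction shows that $\min_{H^2_0}E_0<0$. Averaging $\Xi$ over $w$ and $-w$ gives $\inf_w\Xi\le\min E_0$. On the other hand, $E(0)=0$, and $E(w)>E_0(w)$ for every other $w\in\mathscr K$. Hence $\min_{\mathscr K}E>\min E_0$. ∎

We therefore change variables before dualizing. A *lap* of height $h$ and length $\ell$ is a function $w$ on $[0,\ell]$ with $w(0)=0$ and $w(\ell)=h$, whose slope $u=w'$ belongs to $H_0^1(0,\ell)$ and is positive inside. Put

$$b=\tfrac12\int u'^2dx,\quad c=\tfrac14\int u^4dx,\quad d=\tfrac12\int u^2dx,\quad p=\gamma\int w\,dx,\quad U=\max u .$$

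The energy of the lap is $e=b+c-d+p$.

Fix a multiplier $H\ge0$ for the length, and regard $v=u^{3/2}$ as a function of $s=w/h$. Since $dx=h\,ds/u$,

$$e+H\ell=\mathscr A(v):=h\int_0^1\Big[\frac{2v_s^2}{9h^2}+V\Big]ds,\qquad V=\frac{u^3}4-\frac u2+\frac Nu,\quad N=H+\gamma hs. \tag{1}$$

Laps of height $h$ correspond to those $v\in H_0^1(0,1)$ that are positive inside and satisfy $\int v^{-2/3}ds<\infty$. The function $V$ is strictly convex in $v$, and also in the quadratic measure $v^2=u^3$. We write

$$S(h)=\inf_{0\le v\in H_0^1}\mathscr A(v),\qquad y=u^2,\qquad \beta=\tfrac1{12}(2y+4N-3y^2).$$

**Lemma 1.** *The infimum is attained at a unique $v_h$. It is a lap, and it is the only positive solution, vanishing at both ends, of*

$$h^{-2}v_{ss}=-\tfrac92\,\beta\,v^{-5/3}. \tag{2}$$

*It has the following properties.*

(a) *$\beta\ge0$, the function $\sqrt u$ is concave in $x$, and $\int\beta\,dx=b$. Consequently*

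$$H\ell=3b+3c-d-p,\qquad S=4b+4c-2d. \tag{3}$$

(b) *If $\theta\ge1$, then $v_h\le v_{\theta h}\le\theta^{3/2}v_h$.*

(c) *If $H+\gamma h\le\frac14$, then $u\le1$, $|u'|\le(1-u^2)/\sqrt2$ and $b\le\min\{U/\sqrt2,\ \sqrt2/3\}$.*

(d) *$S$ is continuous in $(h,\gamma,H)$ and strictly increasing in $\gamma$ and in $H$.*

**Proof.** The functional is coercive, strictly convex, weakly lower semicontinuous, and finite at $(s(1-s))^{3/4}$. So it has a unique minimizer $v$, and $v\not\equiv0$.

The last two terms of $V$ decrease with $v$. Nonnegative variations therefore give $-\frac49h^{-2}v_{ss}+\frac12v\ge0$ weakly. By the strong maximum principle, $v>0$ inside. There it is analytic and satisfies $\frac49h^{-2}v_{ss}=\partial_vV$, which is (2). Since $\partial_vV$ is strictly increasing in $v$, a positive subsolution lies below a positive supersolution with the same boundary values. This gives uniqueness for (2).

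(a) The inequality $\beta\ge0$ means that

$$v\le\hat v:=\big((1+\sqrt{1+12N})/3\big)^{3/4}.$$

The function $\hat v$ is positive and concave in $s$. On a component of $\{v>\hat v\}$, the difference $v-\hat v$ would be convex, positive, and zero at both ends, which is impossible. Hence $\beta\ge0$ and $v$ is concave. In particular $\int v^{-2/3}ds<\infty$.

Since $(\sqrt u)'=v_s/(3h)$, the function $\sqrt u$ is concave in $x$. By analyticity it has a single critical point.

Concavity gives $|vv_s|\le v^2/\min\{s,1-s\}$, which tends to zero at the ends because $v\in H^1_0$. Multiplying (2) by $v$ and integrating by parts gives $\int\beta\,dx=b$, and (3) follows.

(b) Because $\beta\ge0$ and $N$ increases with the height, $v_h$ is a subsolution at height $\theta h$. For the function $\theta^{3/2}v_h$ at that height, the corresponding quantity $\tilde\beta$ satisfies

$$12\tilde\beta\le2\theta^2y+4\theta N-3\theta^4y^2\le12\theta^2\beta .$$

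This makes $\theta^{3/2}v_h$ a supersolution.

(c) Here $\hat v\le1$. On either side of the maximum of $v$,

$$\frac{u'^2}{2u}=\frac{2v_s^2}{9h^2}=\int_v^{\max v}(-\partial_vV)\,dv .$$

The integrand increases with $N$, and at $N=\frac14$ we have $V=(1-u^2)^2/(4u)\ge0$. This gives the slope bound. It follows that $b\le\int_0^U(1-u^2)\,du/\sqrt2$.

(d) The ratio $S/h$ is a finite infimum of affine functions of $(h^{-2},\gamma h,H)$. It is therefore concave and upper semicontinuous. As it is nondecreasing in $H$, it is continuous also at $H=0$. Strict monotonicity follows because the infimum is attained. ∎

Call a continuous function $\sigma\le0$ on $(0,1)$ *feasible at height $h$* if

$$\int_0^1\Big[\frac{2z_s^2}{9h^2}+\sigma z^2\Big]ds\ge0\qquad\forall z\in H_0^1(0,1).$$

The canonical dual function for the measure $v^2$ is

$$P^d_h(\sigma)=h\int_0^1\min_{u>0}\,(V-\sigma u^3)\,ds .$$

**Theorem 2.** *$S(h)$ is the maximum of $P_h^d$ over the feasible functions. It is attained at $\bar\sigma=-\beta/y^2$, computed from $v_h$.*

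**Proof.** For feasible $\sigma$, the pointwise inequality $V\ge\sigma v^2+\min_u(V-\sigma u^3)$ gives $\mathscr A(v)\ge P_h^d(\sigma)$.

Now let $v=v_h$. By (2), $\bar\sigma=\frac29h^{-2}v_{ss}/v$. Picone's identity gives

$$\int\big(z_s^2+z^2v_{ss}/v\big)\,ds=\int v^2\big((z/v)_s\big)^2ds\ge0$$

for compactly supported $z$. By density and Fatou's lemma, $\bar\sigma$ is feasible.

The definition of $\beta$ says that the strictly convex function $u\mapsto V-\bar\sigma u^3$ is stationary at $v_h^{2/3}$. Hence $P^d_h(\bar\sigma)=h\int V\,ds+\int\beta\,dx=S(h)$. ∎

*Remark 1.* At the optimum, the dual operator has $v_h$ in its kernel, and there is no linear term. The non-orthogonality hypothesis of the existence theorem in [7] therefore fails for this dual, although it has no gap.

## 3 Global and Local Extremalities

In this section $\gamma>0$ and $H\ge0$ are fixed, and all quantities refer to $v_h$. We call $h$ *critical* if $S'(h)=0$. Define

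$$X=6\beta+\gamma w=y+2H+3\gamma w-\tfrac32y^2,\qquad T=y+4N,\qquad \rho=X/T\in[0,1],$$

$$I(h)=\int_0^\ell X\big(\tfrac34-\rho\big)\,dx=\int_0^\ell\rho\,\big(H+\tfrac32y^2-\tfrac14y\big)\,dx. \tag{4}$$

**Theorem 3.** *The function $S$ is differentiable, and $hS'=S-2b+p$. For any constant $\kappa$, the ratio $(S-\kappa)/h$ is a strictly convex function of $h^{1/4}$ on every interval where $I>\frac54\kappa$.*

*In particular, suppose that $h_1$ is critical, $h_2>h_1$, and $I>\frac54S(h_1)$ on $[h_1,h_2]$. Then $S'(h_2)>0$.*

**Proof.** Fix $h$. The function $e^{-2\tau}\bar\sigma$ is feasible at height $he^\tau$. Write the variable of minimization in the dual function as $ue^\eta$. Theorem 2 gives

$$\frac{S(he^\tau)}{he^\tau}\ge\Psi(\tau):=\int_0^1m(\tau,s)\,ds,$$

with equality at $\tau=0$, where $m=\min_\eta f$ and

$$f=\frac1u\Big[\Big(\frac{y^2}4+\beta e^{-2\tau}\Big)e^{3\eta}-\frac y2e^\eta+(H+\gamma we^\tau)e^{-\eta}\Big].$$

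The minimizing $\eta$ satisfies

$$3\big(\tfrac14y^2+\beta e^{-2\tau}\big)e^{4\eta}=\tfrac12ye^{2\eta}+H+\gamma we^\tau .$$

This equation holds at $\tau=\eta=0$, and all its coefficients are nonnegative. Comparison with that case gives $|\eta|\le|\tau|$. The equation also gives $|f_{\tau\eta}|\le f_{\eta\eta}$ at the minimum. Hence $|m_\tau|+|m_{\tau\tau}|\le C(\beta+\gamma w)/u$ for $|\tau|\le1$. The bound is integrable, so we may differentiate twice under the integral.

At $\tau=\eta=0$,

$$uf_\tau=\gamma w-2\beta,\qquad uf_{\tau\tau}=4\beta+\gamma w,\qquad uf_{\tau\eta}=-X,\qquad uf_{\eta\eta}=T .$$

Since $m_\tau=f_\tau$ and $m_{\tau\tau}=f_{\tau\tau}-f_{\tau\eta}^2/f_{\eta\eta}$, we obtain

$$h\Psi'(0)=p-2b,\qquad h\big(\Psi''(0)-\tfrac14\Psi'(0)\big)=I(h). \tag{5}$$

Keeping $v_h$ fixed in (1) gives a smooth function that touches $S(he^\tau)/(he^\tau)$ from above at $\tau=0$. Since $\Psi$ touches it from below, $S$ is differentiable, with the stated derivative.

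The second derivative with respect to the fourth root of the height is a positive multiple of $\partial_\tau^2-\frac14\partial_\tau$. Applied to $\Psi-\kappa e^{-\tau}/h$ at $\tau=0$, this operator gives $(I-\frac54\kappa)/h>0$. Thus, at every point of the interval, $(S-\kappa)/h$ is touched from below by a function with positive second derivative in $h^{1/4}$. Its difference with an affine function of $h^{1/4}$ can have no interior local maximum, so it is strictly convex.

Finally, take $\kappa=S(h_1)$. The strictly convex function vanishes at $h_1$ together with its derivative. Both are therefore positive at $h_2$, and $S'(h_2)>0$. ∎

The integrand in (4) can be negative where the slope is small. The concavity of $\sqrt u$ controls this loss.

**Lemma 2.** *If $U\ge\frac23$, then $I(h)>0$. If also $H+\gamma h\le\frac14$, then $I(h)>\frac1{180}$.*

**Proof.** Let $r=\sqrt u$, $r_0=6^{-1/4}$ and $r_1=\sqrt{2/3}$. For $y\le\frac49$,

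$$X-\tfrac13T\ge\tfrac23y-\tfrac32y^2\ge0,$$

so $\rho\ge\frac13$ there. Put $Q(r)=r^9/6-r^5/20$, so that $Q'(r)=\frac32y^2-\frac14y$. The integrand in (4) is at least

$$q(r)=\begin{cases}Q'(r),&r<r_0,\\ \frac13Q'(r),&r_0\le r\le r_1,\\ 0,&r>r_1.\end{cases}$$

Let $\nu(r)$ be the sum of $1/|r'|$ over the two points of the lap at level $r$. By Lemma 1(a), $\nu$ is nondecreasing. Since $q\le0$ below $r_0$ and $q\ge0$ above it,

$$I\ge\int_0^{r_1}q\,\nu\,dr\ge\nu(r_0)\,\frac{2Q(r_0)+Q(r_1)}3=\frac{\nu(r_0)}3\Big(\frac{13r_1}{1215}-\frac{r_0}{135}\Big)>0.00133\,\nu(r_0).$$

Under the second hypothesis, Lemma 1(c) gives $\nu(r_0)\ge4\sqrt2\,r_0/(1-r_0^4)>4.33$. ∎

**Lemma 3.** *Let $h$ be critical and $e\le0$. Then*

$$S=2b-p,\qquad 2d=2b+4c+p,\qquad \tfrac1{12}\gamma U\ell^2\le p\le2c. \tag{6}$$

*Moreover:*

- *$S\le0$ implies $U^2\ge\frac12$;*
- *$S\le\gamma\ell^2/36$ implies $U\ge\frac23$;*
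- *$S\le\gamma\ell^2/2$ implies $U\ge\frac14$.*

**Proof.** The two identities follow from Theorem 3 and (3). They give $e=p/2-c$, so $p\le2c$.

Suppose $u$ attains its maximum at distance $\delta$ from the top. The concave function $\sqrt u$ lies above the piecewise linear function with the same maximum point, maximum value and end values. Hence

$$p=\gamma\int_0^\ell(\ell-x)u\,dx\ge\gamma U(\ell^2+2\ell\delta)/12 .$$

Next, $4c\le2U^2d$ gives

$$S=2d-4c-2p\ge(4U^{-2}-8)\,c .$$

If $U^2<\frac12$, it follows that $S\ge(4/U-8U)\gamma\ell^2/24>0$. The three implications follow, because $4/U-8U$ decreases and equals $\frac23$ at $U=\frac23$ and $14$ at $U=\frac14$. ∎

**Corollary 1.** *Let $h_1$ be critical, with lap length $\ell$ and energy $e\le0$. A height $h_2>h_1$ is not critical if either*

(a) *$S(h_1)\le0$, or*

(b) *$H+\gamma h_2\le\frac14$ and $S(h_1)\le\min\{\gamma\ell^2/36,\ 1/225\}$.*

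**Proof.** By Lemmas 3 and 1(b), $U\ge\frac23$ throughout $[h_1,h_2]$. Apply Lemma 2 and Theorem 3. ∎

We can now give a sufficient condition for global optimality.

**Theorem 4.** *If $S(\bar h)=S'(\bar h)=0$, then $S(h)>0$ for all $h\ne\bar h$. In every case, the set $\{h:S(h)<0\}$ is an interval, possibly empty.*

**Proof.** Suppose $S=S'=0$ at some height. There $e=-H\ell\le0$, so $U^2\ge\frac12$. By Lemma 1(b), $U\ge\frac23$ nearby. Lemma 2 and Theorem 3 show that this height is a strict local minimum of $S$.

We claim that if $h_0<h_2$ and $S\le0$ at both points, then $S<0$ on $(h_0,h_2)$. Suppose instead that $S\ge0$ somewhere in between. Replace $(\gamma,H)$ by $(\xi\gamma,\xi H)$, where $0<\xi\le1$. Testing (1) with a fixed small multiple of $(s(1-s))^{3/4}$ shows that $S<0$ on $[h_0,h_2]$ when $\xi$ is small.

By Lemma 1(d), for some $\xi\le1$ the maximum of $S$ on $[h_0,h_2]$ is zero and is attained in the interior. At that point $S=S'=0$, so it is a strict local minimum. This contradiction proves the claim.

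The claim gives the second assertion. Together with strict local minimality of $\bar h$, it also gives the first. ∎

## 4 Existence and Periodicity of the Solution

We first reduce minimizers of $(OP)$ to critical laps.

**Lemma 4.** *A minimizer $w\neq0$ has finitely many arches. There is one number $H\ge0$ such that each arch consists of a lap $v_h$ and its mirror image, where*

$$S'(h)=0,\qquad e\le0,\qquad H+\gamma h\le\tfrac14 .$$

*If $w$ vanishes on an interval, then $H=0$. For each of these laps and each $t\ge0$, there is a lap of length $\ell+t$ with energy at most*

$$e-Ht+\tfrac12\gamma t^2. \tag{7}$$

**Proof.** An arch may be replaced by zero, so its energy is nonpositive. Thus $\int w''^2<\int w'^2$ on it. By Poincaré's inequality for $u=w'$, its width exceeds $\pi$. Hence there are finitely many arches.

On each arch, $u''=u^3-u-\gamma x+\text{const}$. So $u$ is smooth up to the endpoints, and

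$$H=\tfrac12u'^2-uu''+\tfrac34u^4-\tfrac12u^2-\gamma w \tag{8}$$

is constant. At both endpoints it equals $\frac12w''^2$.

By $(VI)$, the distribution $w''''-(u^3-u)'+\gamma$ is a nonnegative measure. Hence $w''$ is continuous in $(0,L)$. Adjacent arches therefore have the same $H$, and an arch next to a flat interval has $H=0$. Thus $H$ is common to all arches.

On an arch, $z=w''$ satisfies $-z''+(3u^2-1)z=\gamma$. A component of $\{z<0\}$ cannot reach an endpoint, since $w$ would be negative near it. Suppose there are two components $J_1,J_2$. Choose a nonzero function $\varphi=\sum_i\alpha_iz\mathbf 1_{J_i}$ with $\int\varphi=0$. Its primitive is an admissible variation of either sign. The second variation is

$$\int\big[\varphi'^2+(3u^2-1)\varphi^2\big]dx=\gamma\sum_i\alpha_i^2\int_{J_i}z\,dx<0,$$

a contradiction. So the arch is convex, then concave, then convex, and it has a single interior critical point.

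Its two halves are thus laps of the same height, after reflecting the second. On a lap,

$$h^{-2}v_{ss}=\tfrac32u^{-5/2}\big(uu''-\tfrac12u'^2\big),$$

so (8) is exactly (2). Both halves therefore equal $v_h$. Symmetry gives $u''=0$ at the top, and on the rising lap

$$u''=u^3-u+\gamma(\ell-x). \tag{9}$$

Multiplying by $u$ and integrating gives $2d=2b+4c+p$. By (3), $S=2b-p$, so $h$ is critical.

Let $u(x_m)=U$. Since $u'\le0$ on $(x_m,\ell)$, (8) and (9) give

$$H+\gamma h=\tfrac12u'(\ell)^2=\int_{x_m}^\ell u'u''dx\le\tfrac12U^2-\tfrac14U^4\le\tfrac14 .$$

Finally, insert at $x_m$ a straight piece of slope $U$ and horizontal length $t$. This raises the upper part of the lap by $Ut$. The energy changes by

$$t\big[\tfrac14U^4-\tfrac12U^2+\gamma w(x_m)+\gamma U(\ell-x_m)\big]+\tfrac12\gamma Ut^2 .$$

By (8) and (9) at $x_m$, the bracket equals $-H$. Since $U\le1$, (7) follows. ∎

**Theorem 5.** *There is $\gamma_c\in(0,\infty)$ with the following properties.*

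(i) *If $\gamma>\gamma_c$, then $w=0$ is the only minimizer, for every $L$.*

(ii) *If $\gamma\le\gamma_c$, exactly one lap minimizes $e/\ell$. Denote its length by $\ell_*$ and its ratio $e/\ell$ by $-H_*$. Then $H_*>0$ for $\gamma<\gamma_c$, and $H_*(\gamma)\to H_*(\gamma_c)=0$ as $\gamma\uparrow\gamma_c$. We call this lap together with its mirror image the optimal arch.*

(iii) *If $\gamma<\gamma_c$, then $E\ge-H_*L$ on $\mathscr K$. Equality holds exactly when $w$ consists of optimal arches that fill $[0,L]$.*

(iv) *If $\gamma=\gamma_c$, the minimizers are $w=0$ and all arrangements of nonoverlapping optimal arches in $[0,L]$.*

**Proof.** Put $Z=\|v_s\|_2\ge\max v$. The arithmetic–geometric mean inequality gives

$$\frac{\mathscr A(v)}h\ge\frac{2Z^2}{9h^2}+\frac{\gamma h}2Z^{-2/3}-\frac12Z^{2/3}\ge\Big(\frac23\sqrt{\frac\gamma h}-\frac12\Big)Z^{2/3}.$$

Also, $\min_uV$ is bounded below and tends to infinity with $N$. Hence, for an absolute constant $C$ and all $H\ge0$,

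$$S(h)\le0\quad\Longrightarrow\quad 16\gamma/9\le h\le C/\gamma. \tag{10}$$

Let $\gamma_c$ be the supremum of those $\gamma$ for which $S$, with $H=0$, takes a negative value. It is positive by the test function used in Theorem 4, and finite by (10). For $\gamma>\gamma_c$, Lemma 1(d) shows that every lap has $e>0$. Lemma 4 then gives (i).

For $\gamma\le\gamma_c$, let $H_*$ be the largest $H\ge0$ for which $S$ takes a nonpositive value. It exists by (10), Lemma 1(d), and the inequality $V\ge0$ for $N\ge\frac14$. At $H=H_*$, the function $S$ is nonnegative and has a zero. By Theorem 4 this zero is unique, and by Lemma 1 it determines a unique lap.

The same continuity and compactness give $H_*>0$ below $\gamma_c$ and $H_*(\gamma_c)=0$. A positive limit point of $H_*(\gamma)$ as $\gamma\uparrow\gamma_c$ would contradict the last equality. This proves (ii).

For a minimizer with half-arches $(e_i,\ell_i)$,

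$$E+H_*L=2\sum_i(e_i+H_*\ell_i)+H_*\,|\{w=0\}| .$$

Every term is nonnegative, and the equality cases give (iii) and (iv). ∎

We now turn to general lengths.

**Theorem 6.** *There are absolute constants $0<\gamma_0<\gamma_1<\gamma_c$ such that the $k$ arches of a minimizer are congruent in each of the following cases:*

(i) *the minimizer vanishes on an interval;*

(ii) *$k\ge2000$;*

(iii) *$\gamma\ge\gamma_1$;*

(iv) *$\gamma\le\gamma_0$.*

*In particular, they are congruent for every $\gamma>0$ when $L\ge L_0:=24000/\gamma_0$.*

**Proof.** By Theorem 5 we may assume $\gamma<\gamma_c$. Suppose two arches have heights $h_1<h_2$. In this proof $S,\ell,U,b,c,d,p,e$ refer to $h_1$.

Since $h_2$ is critical, Corollary 1(a) gives $S>0$. Then $p<2b$, so (6) and Lemma 1(c) give

$$\gamma\ell^2\le12\sqrt2. \tag{11}$$

Remove the arch of height $h_1$, and lengthen every remaining lap by $t=\ell/(k-1)$. The total length is unchanged. Minimality and (7) give

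$$S=e+H\ell\le\frac{\gamma\ell^2}{2(k-1)}. \tag{12}$$

We derive a contradiction in each case.

(i) Here $H=0$, so $S=e\le0$.

(ii) By (11) and (12), $S\le\gamma\ell^2/36$ and $S\le6\sqrt2/1999<1/225$. This contradicts Corollary 1(b).

(iii) Consider a sequence of counterexamples with $\gamma\uparrow\gamma_c$. Every lap has energy at least $-H_*$ times its length. Taking $t=H/\gamma$ in (7) therefore gives

$$\frac{H^2}{2\gamma}\le H_*\Big(\ell+\frac1{4\gamma}\Big).$$

By (11) and Theorem 5(ii), $H\to0$. Hence $S\le H\ell\to0$. Since $e\le0$, (10) with zero multiplier gives $\ell\ge h_1\ge16\gamma/9$. Thus Corollary 1(b) eventually applies, a contradiction.

(iv) Consider a sequence of counterexamples with $\gamma\to0$. By (12) and Lemma 3, $U\ge\frac14$. Since $u\le1$, we have $2b=S+p\le\gamma\ell^2$. Therefore $U^2\le2b\ell\le\gamma\ell^3$, and $\ell\to\infty$. Moreover,

$$\int_0^\ell u^2(1-u^2)\,dx=2d-4c=2b+p<4b<2 .$$

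Concavity of $\sqrt u$ gives $u(\ell t)\ge\frac14\min\{t,1-t\}^2$. It follows that $u(\ell t)\to1$ in measure on $(0,1)$. Hence

$$U\to1,\qquad c/\ell\to\tfrac14,\qquad d/\ell\to\tfrac12,\qquad p=\tfrac12\gamma\ell^2+o(1),$$

where the last relation uses (11). By (3), $H\to\frac14$. By (12), $S\le p+o(1)$. Together with $S=2b-p$, this yields

$$S\le b+o(1)\le\tfrac{\sqrt2}3+o(1). \tag{13}$$

For every $h\in[h_1,h_2]$ we have $H\le N\le\frac14$, and the maximal slope is at least $U$. Once $H>\frac1{96}$, the integrand in (4) is nonnegative. Lemma 1(c) then gives, with $y=u^2$,

$$I(h)\ge2\sqrt2\int_0^U\frac{(y+2H-\frac32y^2)_+}{1+y}\,\Big(H+\frac32y^2-\frac y4\Big)\frac{du}{1-y}.$$

The right side does not depend on $h$. By Fatou's lemma, its lower limit is at least

$$\frac{\sqrt2}4\int_0^1\frac{1+3y}{1+y}(1-y+6y^2)\,du\ge\frac{7\sqrt2}{15}>\frac54\cdot\frac{\sqrt2}3 .$$

By (13) and Theorem 3, eventually $S'(h_2)>0$, a contradiction.

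For the last assertion, (6) gives $\gamma U\ell^2/12\le2c\le U^4\ell/2$ for every half-arch. So every arch has width at most $12/\gamma$. If (i), (ii) and (iv) all fail, then $L<24000/\gamma_0$. ∎

**Theorem 7.** *Let $\gamma<\gamma_c$.*

(i) *If a minimizer has $k$ arches and they are congruent, then $|k-L/(2\ell_*)|<1$.*

(ii) *There is $L_1(\gamma)$ such that, for $L\ge L_1(\gamma)$, every minimizer consists of congruent arches that fill $[0,L]$. It is therefore periodic, with period $L/k$.*

**Proof.** (i) If $k=0$, then $L<2\ell_*$, since an optimal arch has negative energy.

Let $k\ge1$, and suppose that $|k-L/(2\ell_*)|\ge1$. Denote the height, energy and length of the common lap by $h,e,\ell$. Put $t=L/(2k)\ge\ell$ and $\theta=-e/t=-E/L$. By Theorem 5(iii), $0\le\theta<H_*$. Write $S_\theta$ for $S$ with multiplier $\theta$.

Let $\mathscr I$ be the set of lengths of laps for which (1), with multiplier $\theta$, is negative. It contains $\ell_*$, and it is an interval for the following reasons.

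- By convexity, each such lap is joined to the minimizer of the same height by a segment of such laps. Length is continuous on this segment by dominated convergence.
- The heights with $S_\theta<0$ form an interval, by Theorem 4.
- The length of the minimizer is continuous in the height, by Lemma 1(b).

We claim that $S_\theta(h)<0$. We know that $e+\theta\ell\le0$. If the claim fails, our lap attains $S_\theta(h)=0$, and (2) forces $\theta=H$. Then $h$ is critical, and Theorem 4 gives $S_\theta\ge0$ everywhere. This contradicts $\theta<H_*$.

The segment from our lap to the minimizer at height $h$ now shows that $\ell\in\overline{\mathscr I}$.

Choose $j=k\pm1\ge1$ so that $t'=L/(2j)$ lies between $t$ and $\ell_*$, possibly at $\ell_*$. If $t'\in\mathscr I$, then $j$ arches fill $[0,L]$ with energy less than $-\theta L=E$, which is impossible.

The only remaining case is $\ell\le t'<t$. Then $k+1$ copies of our arch fit into $[0,L]$, so minimality forces $e=0$. There is also a flat interval, so $H=0$. Thus $\theta=0$ and $S_\theta(h)=0$, contrary to the claim.

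(ii) If a minimizer has a flat interval, its laps are critical for $H=0$ and have $S\le0$. By Corollary 1(a), there is at most one such lap for the given $\gamma$. It is not the optimal lap, which solves (2) with $H_*>0$. Hence $E\ge-\theta_0L$ for some $\theta_0\in[0,H_*)$ depending only on $\gamma$.

On the other hand, $\lfloor L/(2\ell_*)\rfloor$ optimal arches have energy at most $-H_*(L-2\ell_*)$. Flat intervals are therefore impossible for large $L$. Theorem 6 completes the proof. ∎

## 5 Some Examples

**Example 1.** Consider the lap with slope $u=At^2(1-t)$, where $t=x/\ell$. Then

$$b=\frac{A^2}{15\ell},\qquad c=\frac{A^4\ell}{25740},\qquad d=\frac{A^2\ell}{210},\qquad p=\frac{\gamma A\ell^2}{30}.$$

For $A=5.5$ and $\ell=7.5$, this gives $e<-0.544+10.32\gamma$. Hence $\gamma_c>0.052$. At $\gamma=\gamma_c$, (10) and Lemma 4 give $16\gamma_c/9\le h\le1/(4\gamma_c)$, so $\gamma_c\le\frac38$.

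In the original variables, the flat state is the only minimizer, for all lengths, exactly when

$$\lambda<\lambda_c=\Big(\frac{g^2a}{2\gamma_c^2}\Big)^{1/4}.$$

At $\lambda=\lambda_c$, a sufficiently long beam acquires minimizers with arches of a fixed positive height. The onset of buckling is thus discontinuous.

**Example 2.** Theorem 5(iv) identifies the extremals of an interpolation inequality. Every nonnegative, compactly supported $w\in H^2(\mathbb R)$ satisfies

$$\|w'\|_2^8\le128\,\gamma_c^2\,\|w''\|_2^2\,\|w'\|_4^4\,\|w\|_1^2 .$$

To see this, let $w\neq0$ and define $b,c,d,p$ by integration over $\mathbb R$, with $\gamma=\gamma_c$. The inequality reads $d^4\le64bcp^2$, and it is invariant under $w\mapsto Aw(x/B)$. Choose $A,B>0$ so that $b=c=p/2$. It then becomes $E(w)\ge0$.

By (3) and (6), the optimal arch at $\gamma_c$ satisfies $b=c=p/2=d/4$. So the constant is sharp. Up to the two scalings, the nonzero extremals are exactly the finite sums of nonoverlapping translates of this arch.

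## 6 Conclusions

For a heavy Gao beam on a flat floor, the canonical dual based on the strain has a gap at every load above the Euler load. The dual based on the cube of the slope, with height as the independent variable, is exact for laps of given height. Rescaling its optimal solution gives the convexity in Theorem 3. This yields a unique optimal period for all $0<\gamma<\gamma_c$, congruent arches for all $L\ge L_0$, and exact periodicity for $L\ge L_1(\gamma)$.

The constant $2000$ has not been optimized, and $\gamma_0$, $\gamma_1$ and $L_0$ have not been computed. We have not proved congruence when $\gamma_0<\gamma<\gamma_1$ and between $2$ and $1999$ arches fill the beam. We expect it to hold there as well.
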